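\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\term}[1]{\textit{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\vn}{\circledast}
\newcommand{\cn}{\boxtimes}
\newcommand{\ca}{\mathsf{a}}
\newcommand{\cb}{\mathsf{b}}
\newcommand{\cs}{\mathsf{s}}
\newcommand{\cW}{\mathsf{W}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vone}{\boldsymbol{1}}
\newcommand{\veps}{\boldsymbol{\epsilon}}
\newcommand{\vlambda}{\boldsymbol{\lambda}}
\newcommand{\BEC}{\mathrm{BEC}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}

\title{Protograph ensembles cannot achieve capacity under belief propagation}
\author{Claude}
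\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Punctured variable nodes, together with a few pilot bits to start the
  decoder, remove the classical obstacles to reaching capacity with bounded
  degrees.  We show that a fixed binary protograph still cannot reach it.  For
  every protograph of rate $R\in(0,1)$ there is a $\delta>0$ such that density
  evolution for belief propagation fails on every binary memoryless symmetric
  channel of capacity at most $R+\delta$, even when a random fraction $\delta$
  of all variable nodes is revealed.  Punctured nodes, degree-1 nodes and
  parallel edges are allowed, and $R$ is the true rate.  For the erasure
  channel the proof studies the poles of a complex curve of fixed points, and
  it gives a gap of at least $2^{-2^{O(E)}}$ for a protograph with $E$ edges.
  For other channels it rules out fixed points accumulating at the end of
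  decoding.
\end{abstract}

\section{Introduction}
Low-density parity-check (LDPC) ensembles are designed by pushing their
iterative decoding threshold toward the Shannon limit.  On the binary erasure
channel (BEC), irregular ensembles approach this limit as their degrees
grow~\cite{Luby2001}.  Multi-edge type (MET) ensembles~\cite{RU2002} aim at
high thresholds with small degrees.  Their most widely used subclass consists
of the protograph ensembles~\cite{Thorpe2003}, for which an erasure threshold
of $0.4953$ has been obtained at rate $1/2$~\cite{Pradhan2015}.  It is natural
to ask whether some protograph attains the limit exactly.

Hinton and Wilson~\cite{Hinton2009} solved the mean evolution of the peeling
decoder for MET ensembles.  In their solution the decoder follows a path with
one coordinate per edge type, and it stalls where all degree-1 check fractions
vanish.  A capacity-achieving ensemble needs a whole path of such points.  With
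one edge type, comparing polynomial degrees excludes this.  With many edge
types, cancellations can occur and the comparison says nothing.

The known converses do not settle the question.  Without puncturing, bounded
degrees force a gap even under optimal decoding~\cite{Gallager1963,Sason2003};
see~\cite{Degree2027} for recent degree bounds under belief propagation (BP).
Related arguments cover partial puncturing~\cite{PSU2005} and codes whose
transmitted bits gain information from bounded neighborhoods~\cite{Grover2007}.
In particular, a gap is no surprise when the decoder starts unaided.  The
remaining case is a decoder that must be started by a vanishing fraction of
known \term{pilot} bits.  This is the case in which bounded complexity is
attainable: sequences of such ensembles achieve the BEC capacity with a bounded
number of edges per bit~\cite{PSU2005,PS2007}.  Moreover, punctured graphs of
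bounded complexity achieve capacity under optimal decoding~\cite{Hsu2010}, and
spatially coupled MacKay--Neal ensembles achieve it under BP with fixed
degrees~\cite{Okazaki2014,Kasai2026}.  The BP constructions just cited all use
a growing number of node types.

In this paper we prove that every fixed binary protograph of rate strictly
between $0$ and $1$ has a positive gap to capacity under density evolution,
pilots included.  The gap is uniform over all binary memoryless symmetric (BMS)
channels.  To our knowledge this was not known even for the BEC.  The main new
step is a finiteness theorem for the stalling equations of~\cite{Hinton2009}:
for a protograph, their complex solutions give only finitely many values to the
residual fraction of each transmitted node type.

Section~\ref{sec:background} fixes notation for protographs and density
evolution.  Section~\ref{sec:path} states the main theorem and shows that a
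counterexample would have a continuum of fixed points.
Sections~\ref{sec:bec} and~\ref{sec:bms} exclude this continuum for erasure
channels and for all other channels.  Section~\ref{sec:discussion} gives an
explicit bound and discusses the scope of the result.

\section{Background}
\label{sec:background}

\subsection{Protograph ensembles}
A \term{protograph} is a finite bipartite multigraph without isolated nodes.
It has variable nodes $\set V$, check nodes $\set C$ and $E$ edges.  A subset
$\set P\subset\set V$ is punctured, and the other $t\ge1$ variable nodes are
transmitted.  A code is drawn by taking $Z$ copies of each node and replacing
each edge by an independent uniform permutation.  All checks are binary parity
checks.  This is an MET ensemble with one edge type per edge.  An MET ensemble
with rational node fractions, in which each edge type meets just one variable
type and one check type, has the same density evolution as a protograph.
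Examples are the MacKay--Neal ensembles and the repeat-accumulate ensemble
of~\cite{Hinton2009}.

For $\set S\subseteq\set V$, let $r(\set S)$ be the size of a largest matching
between $\set S$ and $\set C$.  We define the \term{rate} as
\begin{align}
  \label{eqn:rate}
  R=\frac{t-r(\set V)+r(\set P)}{t}.
\end{align}
In the usual case $r(\set V)=|\set C|$ and $r(\set P)=|\set P|$, this is the
design rate $(|\set V|-|\set C|)/t$.  The next lemma, proved in
Appendix~\ref{app:rate}, shows that it is always the true rate.
\begin{lemma}
  \label{lem:rate}
  The dimension of the transmitted code, divided by its length $tZ$, tends to
  $R$ in probability as $Z\to\infty$.
\end{lemma}

\subsection{Symmetric channels}
We identify a BMS channel $\ca$ with the law of its log-likelihood ratio $L$
given input $0$, or with the law of $|D|$, where $D=\tanh(L/2)$.  It is
\term{perfect} if $|D|=1$, \term{useless} if $D=0$, and \term{nontrivial}
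otherwise.  The variable node operation $\vn$ adds independent copies of $L$,
and its neutral element is the useless channel.  The check node operation $\cn$
multiplies independent copies of $D$, and its neutral element is the perfect
channel.  We write $\ca\succeq\cb$ if $\ca$ is degraded with respect to $\cb$.
Besides the capacity $C$ and the entropy $H=1-C$, we use
\begin{align*}
  M_k&=\Ex D^{2k}, & B&=\Ex\beta, & \Err&=\Ex(1-|D|),
\end{align*}
where $\beta=\sqrt{1-D^2}=\operatorname{sech}(L/2)$.

The following facts are standard~\cite[Ch.~4]{MCT},
\cite{KRU2013,Kumar2014}.  The channels form a compact metrizable space under
weak convergence of $|D|$.  Degradation is a closed order preserved by
mixtures, and monotone sequences converge.  Both operations are bilinear,
continuous and monotone.  The functionals are continuous and monotone, and $H$,
$B$ and $M_1$ are strictly monotone.  The functional $B$ is multiplicative
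under $\vn$, and each $M_k$ is multiplicative under $\cn$.  Every channel
satisfies $\ca\succeq\BEC(\Err(\ca))$.  Finally,
\begin{gather}
  H(\ca)=1-\sum_{k\ge1}\gamma_kM_k(\ca),\qquad\gamma_k>0,\notag\\
  H(\ca\vn\cb)+H(\ca\cn\cb)=H(\ca)+H(\cb).\label{eqn:duality}
\end{gather}

Extend everything linearly to signed measures.  A \term{decrement} is a
nonnegative multiple of $\ca-\cb$ with $\ca\succeq\cb$.  Sums of decrements are
decrements.  For decrements $\alpha,\alpha'$ and a channel $\cs$, the facts
above give
\begin{gather}
  H(\alpha\vn\alpha')=\sum_k\gamma_kM_k(\alpha)M_k(\alpha')\ge0,
  \label{eqn:pairing}\\
  0\le H(\alpha*\cs)\le H(\alpha),\qquad *\in\{\vn,\cn\}.
  \label{eqn:contract}
\end{gather}
The inequality in \eqref{eqn:pairing} is strict if both decrements are nonzero.

\subsection{Density evolution}
The code is used over a channel $\cW$.  In addition, each of its variable
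nodes, punctured or not, is revealed independently with probability $\theta$.
These pilots can be provided by shortening, at a cost of $O(\theta)$ in rate.

Attach a degree-1 \term{channel node} to each transmitted variable node of the
protograph.  A \term{state} $\va$ assigns a channel, or message, $\ca_e$ to
every directed edge $e$.  The reverse of $e$ is $\bar e$.  The \term{inputs} of
$e$ are the directed edges other than $\bar e$ that enter its tail.  Define
$F_e(\va)$ according to the tail of $e$:
\begin{itemize}
\item at a channel node it is $\cW$;
\item at a check node it is the $\cn$-product of the inputs;
\item at a variable node it is the $\vn$-product of the inputs and
  $\BEC(1-\theta)$.
\end{itemize}
For a variable node $v$, let $H_v$ be the entropy of the $\vn$-product of
$\BEC(1-\theta)$ and all messages entering $v$.

Starting from the all-useless state $\vone$, the iterates of $F$ decrease to
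the most degraded fixed point.  Let $h(\cW,\theta)$ be the average of $H_v$
over the transmitted nodes at this fixed point.  It is the entropy per
transmitted bit left by BP when first $Z$ and then the number of iterations
tends to infinity~\cite{MCT}.

Call an edge \term{live} if both of its messages are nontrivial.  A fixed point
with $\theta=0$ has the following \term{closure property}.  If a variable or
check node has a live edge, then it has at least two, and each of its non-live
edges delivers the neutral channel.  At a variable node this holds because $B$
is multiplicative and nontrivial means $0<B<1$.  At a check node the same
argument applies with $M_1$.

\section{Decoding path near capacity}
\label{sec:path}
\begin{theorem}
  \label{thm:main}
  For every protograph of rate $R\in(0,1)$ there is a $\delta>0$ such that
  $h(\cW,\theta)\ge\delta$ for every BMS channel with $C(\cW)\le R+\delta$ and
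  every $\theta\in[0,\delta]$.
\end{theorem}

By Fano's inequality, the bit error probability is then bounded away from zero
as well.

The proof is by contradiction.  Suppose that $\theta_j\to0$,
$\limsup C(\cW_j)\le R$ and $h(\cW_j,\theta_j)\to0$.  Pass to a subsequence
with $\cW_j\to\cW$.  If $\cW$ is an erasure channel, replace $\cW_j$ by the
better channel $\BEC(\Err(\cW_j))$, which has the same limit.  A subscript $j$
will refer to the parameters $(\cW_j,\theta_j)$, and its absence to $(\cW,0)$.

We first remove redundant checks.  By the deficiency form of Hall's theorem,
some set $\set C_0$ of checks has a neighborhood $\set V_0$ with
$|\set C_0|-|\set V_0|=|\set C|-r(\set V)$, and no set has a larger excess.
Delete $\set C_0$ and $\set V_0$.  This amounts to revealing $\set V_0$, so it
can only help the decoder.  No remaining check is isolated, by maximality, and
the remaining variable nodes keep all their edges.  With primes for the reduced
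graph,
\begin{gather}
  |\set V'|-|\set C'|=|\set V|-r(\set V),\qquad t'\le t,\notag\\
  |\set P'|-r(\set P')\le|\set P|-r(\set P).\label{eqn:reduced}
\end{gather}
We work on the reduced graph for the rest of the proof.

Our aim in this section is a form of the matching condition for EXIT
charts~\cite{MMU2005} that holds for any number of edge types.  The tool is the
Bethe entropy, which is used as a potential in~\cite{Kumar2014}.  For a node
with entering messages $\ca_1,\dots,\ca_d$, put
\begin{align*}
  \Psi=\begin{cases}
    H_v&\text{(variable $v$)},\\
    \sum_iH(\ca_i)-H(\ca_1\cn\cdots\cn\ca_d)&\text{(check)},\\
    H(\cW\vn\ca_1)&\text{(channel)},
  \end{cases}
\end{align*}
and let
\begin{align*}
  \Phi(\va)=\sum_{\text{nodes}}\Psi-\sum_{\{e,\bar e\}}H(\ca_e\vn\ca_{\bar e}).
\end{align*}
Define the \term{defect} $\vd(\va)=\va-F(\va)$.  By \eqref{eqn:duality},
subtracting a decrement $\alpha$ from $\ca_e$ raises $\Phi$ by
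$H(\alpha\vn d_{\bar e})$.

It is convenient to use the damped map $T\va=(\va+F(\va))/2$.  Suppose that
$\va\succeq F(\va)$, write $\vd=\vd(\va)$, and let $0\le s\le1/2$.  Then
\begin{align}
  \label{eqn:defect}
  \vd(\va-s\vd)=(1-s)\vd+\bigl[F(\va)-F(\va-s\vd)\bigr],
\end{align}
and the bracket consists of decrements.  Hence $T\va\succeq F(T\va)$, and a
nonzero defect stays nonzero under $T$.  Integrating over $s$ and using
\eqref{eqn:pairing} gives
\begin{align}
  \label{eqn:gain}
  \Phi(T\va)-\Phi(\va)\ge\frac38\sum_eH(d_e\vn d_{\bar e})\ge0.
\end{align}
These statements hold for any channel and any $\theta$.

The states $T_j^\ell\vone$ decrease in $\ell$ to the most degraded fixed point
$\vz_j$ of $F_j$.  Pass to a subsequence with $\vz_j\to\vz$.  Then $\vz$ is a
fixed point of $F$, and $H_v(\vz)=0$ for every transmitted $v$.  Let $\Gamma$
be the set of limit points, as $j\to\infty$, of sequences
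$T_j^{\ell_j}\vone$.  This set is closed, contains $\vone$, and is mapped into
itself by $T$.  Each of its states satisfies $\va\succeq F(\va)$.

We measure progress along $\Gamma$ by two continuous functions.  Fix a channel
node and let $f$ be the entropy of the message entering it.  For each edge, let
$\kappa_e$ be the product of $H(1-H)$ over its two messages, and put
\begin{align*}
  g=\sum_{e\text{ at a channel node}}\kappa_e
   +\sum_{\text{checks}}\ \sum_{\{e,e',e''\}}\kappa_e\kappa_{e'}\kappa_{e''},
\end{align*}
where the last sum is over triples of distinct edges of the check.  Thus $g>0$
exactly when some channel node has a live edge or some check has three.

\begin{lemma}
  \label{lem:flat}
  We have $t'=t$, $C(\cW)=R$ and $f(\vz)=g(\vz)=0$.  At every state of
  $\Gamma$, each edge has $d_e=0$ or $d_{\bar e}=0$.
\end{lemma}
\begin{IEEEproof}
  Applying \eqref{eqn:gain} to $\Phi_j$ and taking limits gives
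  $\Phi(\vone)\le\Phi(\va)\le\Phi(\vz)$ for $\va\in\Gamma$.  By direct
  evaluation, \eqref{eqn:rate} and \eqref{eqn:reduced},
  \begin{align}
    \label{eqn:top}
    \Phi(\vone)=|\set V'|-|\set C'|-t'C(\cW)\ge|\set P|-r(\set P).
  \end{align}

  Now consider $\vz$.  The term of any edge at $v$ equals $H_v$, and the term
  of a channel node cancels that of its edge.  Let a check have neighbors
  $v_1,\dots,v_d$, listed with multiplicity, entering messages $\ca_i$ and
  leaving messages $\cb_i$.  Repeated use of \eqref{eqn:duality} gives
  \begin{align}
    \Psi&=\sum_{i=2}^dH\bigl(\ca_i\vn(\ca_1\cn\cdots\cn\ca_{i-1})\bigr)\notag\\
      &\le\sum_{i=2}^dH(\ca_i\vn\cb_i)=\sum_{i=2}^dH_{v_i}.
    \label{eqn:chain}
  \end{align}
  This is strict if the check has three live edges, whichever edge is numbered
  first.  Indeed, we may number two live edges $2$ and $3$.  Then $\ca_1$ is
  not useless and $\ca_3$ is not perfect, so $\cb_2$ is strictly worse than
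  $\ca_1$.  Since $B(\ca_2)>0$, the channel $\ca_2\vn\cb_2$ is strictly worse
  than $\ca_2\vn\ca_1$.

  Take a largest matching of $\set P'$, and number the matching edge first at
  each matched check.  Summing \eqref{eqn:chain},
  \begin{align}
    \label{eqn:bottom}
    \Phi(\vz)\le\sum_{v\text{ unmatched}}H_v\le|\set P'|-r(\set P').
  \end{align}
  By \eqref{eqn:reduced}, equality holds throughout
  \eqref{eqn:top}--\eqref{eqn:bottom}.  Therefore $t'C(\cW)=tR>0$, which gives
  $t'=t$ and $C(\cW)=R$.  No check has three live edges at $\vz$.  Since $\cW$
  is not perfect and $H_v(\vz)=0$ at transmitted nodes, every message entering
  a channel node is perfect.  Thus $f(\vz)=g(\vz)=0$.  Finally $\Phi$ is
  constant on $\Gamma$, so \eqref{eqn:gain} and \eqref{eqn:pairing} give the
  last claim.
\end{IEEEproof}

Lemma~\ref{lem:flat} still allows messages to change in one direction of an
edge.  Such changes make no progress.
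\begin{lemma}
  \label{lem:invariant}
  On $\Gamma$ we have $f\circ T=f$ and $g\circ T=g$.
\end{lemma}
\begin{IEEEproof}
  Let $\va$ be a limit of $T_j^{\ell_j}\vone$.  If $\ell_j$ has a bounded
  subsequence, then $\va$ lies on the $T$-orbit of $\vone$.  Otherwise a
  diagonal argument places it on a two-sided orbit
  $(\va^\ell)_{\ell\in\mathbb Z}$ in $\Gamma$.  Call $e$ \term{moving} if its
  defect is nonzero somewhere on the orbit.  Any other edge carries a constant
  message equal to $F_e$.  Nonzero defects persist, so by Lemma~\ref{lem:flat}
  an edge never moves in both directions.

  On the orbit of $\vone$, a message that is not moving stays useless.  Hence
  no edge is ever live.  The messages leaving channel nodes are moving, so
  those entering them are constant.  This proves the claim for that orbit.

  On a two-sided orbit, if $F_e(\va^\ell)$ is constant then the defect of $e$
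  is halved at each step.  Being bounded as $\ell\to-\infty$, it is zero.  In
  particular, channel nodes constantly emit the nontrivial channel $\cW$.  Let
  $\set M$ be the set of moving edges whose reverse message, necessarily
  constant, is nontrivial.  It suffices to show that $\set M$ is empty.

  Let $e\in\set M$.  Since $F_e$ is not constant, $e$ has a moving input $e'$.
  Let $*$ be the operation at the tail of $e$, and let $\cs^\ell$ be the
  product of the other inputs of $e$.  Then
  \begin{align*}
    F_e(\va^\ell)&=\ca_{e'}^\ell*\cs^\ell,&
    \ca_{\bar e'}&=\ca_{\bar e}*\cs^\ell.
  \end{align*}
  Both reverse messages are constant.  Apply $B$ to the second identity at a
  variable node, or $M_1$ at a check node.  Since $\ca_{\bar e}$ is nontrivial,
  the monotone sequence $\cs^\ell$ is a constant $\cs$.  The same functional is
  nonzero on $\cs$, as otherwise $F_e$ would be constant.  Hence
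  $\ca_{\bar e'}$ is nontrivial and $e'\in\set M$.

  Repeating this step produces a cycle $e_1,\dots,e_k$ in $\set M$ with
  $F_{e_i}=\ca_{e_{i+1}}*\cs_i$ for constant channels $\cs_i$.  Let
  $\Delta_i^\ell=H(\ca_{e_i}^\ell)-H(\ca_{e_i}^{\ell+1})\ge0$.  By
  \eqref{eqn:contract},
  \begin{align*}
    \Delta_i^{\ell+1}\le\tfrac12(\Delta_i^\ell+\Delta_{i+1}^\ell).
  \end{align*}
  Thus $\sum_i\Delta_i^\ell$ is nonincreasing in $\ell$.  Its sum over
  $\ell\in\mathbb Z$ is at most $k$, so it vanishes identically.  This
  contradicts the fact that the edges are moving.
\end{IEEEproof}

\begin{lemma}
  \label{lem:continuum}
  For each $s\in(0,1)$, the set $\Gamma$ contains a fixed point with $f=s$.  It
  also contains fixed points $\va^1\succeq\va^2\succeq\cdots$ with $g(\va^n)>0$
  and $g(\va^n)\to0$.
\end{lemma}
\begin{IEEEproof}
  Let $\chi$ be $f$ or $g$, let $\va\in\Gamma$ be a limit of
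  $T_j^{\ell_j}\vone$, and let $0<s<\chi(\va)$.  Since $\chi(\vz_j)\to0$, for
  large $j$ there is a first $\ell\ge\ell_j$ with
  $\chi(T_j^{\ell+1}\vone)\le s$.  A limit point $\va'$ of the states
  $T_j^\ell\vone$ satisfies $\va\succeq\va'$ and
  $\chi(\va')\ge s\ge\chi(T\va')$.  By Lemma~\ref{lem:invariant},
  $\lim_\ell T^\ell\va'$ is a fixed point in $\Gamma$, below $\va$, with
  $\chi=s$.

  Taking $\chi=f$ and $\va=\vone$ gives the first claim.  A fixed point with
  $f=1/2$ has $g>0$.  Halving $g$ repeatedly from there gives the second.
\end{IEEEproof}

\section{Fixed points for the erasure channel}
\label{sec:bec}
Let variable node $v$ have erasure probability $\epsilon_v$, equal to $1$ if it
is punctured.  Hinton and Wilson~\cite{Hinton2009} express the fraction of
degree-1 checks of edge type $e$ as a multiple of the left side of
\begin{align}
  \label{eqn:stall}
  x_e-1+\rho_e\bigl(\vone-\vlambda(\veps,\vx)\bigr)=0.
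\end{align}
For a protograph edge $e$ joining $v$ to $c$,
\begin{align*}
  \lambda_e(\veps,\vx)&=\epsilon_v\!\!\prod_{e'\ni v,\,e'\ne e}\!\!x_{e'},&
  \rho_e(\vy)&=\!\!\prod_{e'\ni c,\,e'\ne e}\!\!y_{e'}.
\end{align*}
The equations \eqref{eqn:stall} also describe the erasure fixed points of $F$,
with $x_e$ the erasure probability sent from $c$ to $v$.  The residual fraction
of type $v$ is $u_v=\epsilon_v\prod_{e\ni v}x_e$.

\begin{theorem}
  \label{thm:finite}
  Fix a protograph and a real $\epsilon_v\in(0,1]$ for each variable node.  If
  $\epsilon_v<1$, then $u_v$ takes only finitely many values on the solutions
  $\vx\in\mathbb C^E$ of \eqref{eqn:stall}.
\end{theorem}

The strategy is to follow a complex continuum of solutions to infinity.  It is
familiar from finiteness proofs in celestial
mechanics~\cite{Hampton2006,Albouy2012}.

\begin{IEEEproof}
  We first write the equations symmetrically.  For a node $i$ and an edge $e$
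  at $i$, let $q_{ie}=x_e$ if $i$ is a variable and $q_{ie}=1-\lambda_e$ if $i$
  is a check.  Put $\epsilon_i=1$ at checks, and let
  $u_i=\epsilon_i\prod_{e\ni i}q_{ie}$ at every node.  For an edge $e$ with
  ends $i$ and $i'$, in either order, write $q=q_{ie}$ and $q'=q_{i'e}$.  Then
  \begin{gather}
    1-q'=\epsilon_i\prod_{e'\ni i,\,e'\ne e}q_{ie'},\label{eqn:rec}\\
    u_i=q(1-q'),\qquad u_{i'}=q'(1-q).\label{eqn:edge}
  \end{gather}

  If $u_v$ takes infinitely many values, it is nonconstant on an irreducible
  curve of solutions.  It then has a pole on the smooth projective model of
  that curve.  Expanding there gives a solution in Laurent series in a
  parameter $\tau$.  Let $\deg$ denote the order of the pole at $\tau=0$,
  negative for a zero, with $\deg0=-\infty$.  Limits below are as $\tau\to0$.
  Call $U_i=\deg u_i$ the \term{height} of $i$, so that
  \begin{align}
    \label{eqn:height}
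    U_i=\sum_{e\ni i}\deg q_{ie}.
  \end{align}
  It suffices to show that every node of positive height has $\epsilon_i=1$.

  \emph{Edges.}  Suppose that $U_i>0$ and $U_i>U_{i'}$.  By \eqref{eqn:edge},
  the series $q$ and $1-q'$ have sum $1+u_i-u_{i'}$ and product $u_i$.  So one
  of them is asymptotic to $u_i$ and the other tends to $1$.  Using
  \eqref{eqn:edge} again, the edge is of one of two kinds:
  \begin{itemize}
  \item \term{rising}: $\deg q=U_i$ and $\deg q'=U_{i'}-U_i<0$;
  \item \term{falling}: $\deg q'=U_i$ and $\deg(1-q)=U_{i'}-U_i<0$.
  \end{itemize}

  If $U_i=U_{i'}>0$, call the edge \term{flat}.  If both $q$ and $q'$ have
  poles, then $\deg q+\deg q'=U_i$.  If $q'$ has no pole, then $q$ has one, and
  \eqref{eqn:edge} gives $\deg q'=\deg(1-q')$.  Both are therefore zero.  So a
  flat edge always has $\deg q+\deg q'=U_i$, and a finite limit at either end
  is different from $0$ and $1$.

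  A \term{peak} is a node of positive height whose neighbors are all lower.  By
  \eqref{eqn:height}, a peak has exactly one rising edge.

  \emph{Induction.}  We prove the following for each positive height $U$,
  working downward from the largest.
  \begin{enumerate}
  \item[(a)] Every node of height $U$ has $\epsilon_i=1$.
  \item[(b)] If the upper end of a rising edge has height $U$, it is a peak.
  \item[(c)] If the lower end of a falling edge has height $U$, then the upper
    end is a peak whose rising edge also comes from height $U$.
  \end{enumerate}

  Consider a rising edge $e$ from a node $i$ of height $U$ to a higher node
  $p$.  By induction, $p$ is a peak with $\epsilon_p=1$.  By \eqref{eqn:rec},
  $1-q_{ie}$ is the product of the $q_{pe'}$ over the falling edges of $p$, and
  each factor tends to $1$.  Hence
  \begin{align*}
    U-U_p=\deg q_{ie}\le\max_{e'\ne e}\deg(1-q_{pe'}).
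  \end{align*}
  So some falling edge of $p$ reaches height at least $U$.  By (c) for larger
  heights, it reaches height exactly $U$.  Choose one such edge, and call it,
  together with $e$, a \term{bridge}.  The values $\deg q$ at the two outer
  ends of the bridge are $U-U_p<0$ and $U_p>U$, which add up to $U$.

  Form a multigraph on the nodes of height $U$ whose \term{links} are the flat
  edges and the bridges.  Loops may occur.  Call an edge end at one of these
  nodes \term{free} if it belongs to no link.  At a free end there are three
  possibilities:
  \begin{itemize}
  \item $q\to1$, on an edge falling to a lower node;
  \item $\deg q=U$, on an edge rising from a lower node;
  \item $\deg q>U$, on an unchosen edge falling from a higher node.
  \end{itemize}
  Sum \eqref{eqn:height} over a component with $k$ nodes and $l\ge k-1$ links.
  Each link contributes $U$, so
  \begin{align*}
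    \sum_{\text{free ends}}\deg q=(k-l)U\le U.
  \end{align*}
  The third possibility is therefore absent, which proves (c).  Moreover, the
  component is either a tree with exactly one free end of degree $U$, whose
  node we call the root, or a graph with exactly one cycle and no such end.

  \emph{Pruning.}  Remove non-root leaves one at a time.  For a remaining node
  $i$, let $\eta_i$ be $\epsilon_i$ times the limits of $q_{ie}$ over the links
  already removed at $i$.  We check as we go that these limits lie in $(0,1)$.
  At a non-root leaf $i$, \eqref{eqn:height} gives $\deg q=U$ on its one
  remaining link.  That link is therefore a flat edge and not a bridge.  By
  \eqref{eqn:rec}, its other end has $q'\to1-\eta_i\in[0,1)$.  A flat edge
  cannot have limit $0$, so the limit lies in $(0,1)$ as required.  Thus
  $\eta_i\in(0,1]$ always, and $\eta_i=1$ only if $\epsilon_i=1$ and nothing
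  has been removed at $i$.

  In a tree, only the root $i$ survives.  Its rising edge has $q'\to0$ at the
  lower end, while \eqref{eqn:rec} gives $1-q'\to\eta_i$.  So $\eta_i=1$.  The
  component was therefore a single node, which is a peak with $\epsilon_i=1$.
  This proves (a) and (b) for trees.

  Otherwise a cycle survives.  Restore the peaks of its bridges to obtain a
  cycle in the protograph, and put $\eta_p=1$ at these peaks.  At each node of
  the cycle, $\epsilon_i$ times the factors off the cycle tends to $\eta_i$.
  By \eqref{eqn:height}, some $q$ on the cycle has a pole.  Following it once
  around the cycle with \eqref{eqn:rec} multiplies its leading coefficient by
  $\prod_i(-\eta_i)$.  This product must be $1$, so every $\eta_i=1$.  Hence
  nothing was removed and (a) holds.  Statement (b) is vacuous for this
  component, which completes the induction.
\end{IEEEproof}

Suppose now that the limit channel $\cW$ of Section~\ref{sec:path} is an
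erasure channel.  Its erasure probability is $1-R\in(0,1)$.  Each $\cW_j$ is an
erasure channel, so every state in $\Gamma$ consists of erasure channels.  At a
fixed point, $f=u_v/(1-R)$ for the transmitted node $v$ defining $f$.  By
Lemma~\ref{lem:continuum}, $u_v$ takes infinitely many values.  This
contradicts Theorem~\ref{thm:finite}.

\section{Fixed points for other channels}
\label{sec:bms}
For other channels the fixed point equations are infinite-dimensional, and we
examine the end of decoding instead.  A sequence of fixed points can approach
the end only if the linearized recursion there is critical.  In a protograph,
every relevant cycle of that recursion picks up channel observations.  These
spread out the log-likelihood ratios.  The check nodes then do better than the
linearization predicts, by more than any second-order term can offset.
Appendix~\ref{app:bms} makes this precise and proves the following.

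\begin{lemma}
  \label{lem:isolated}
  Let $\theta=0$, and suppose that $\cW$ is not an erasure channel.  Then there
  is no sequence of fixed points $\va^1\succeq\va^2\succeq\cdots$ with
  $g(\va^n)>0$ and $g(\va^n)\to0$.
\end{lemma}

This contradicts Lemma~\ref{lem:continuum} in the remaining case and completes
the proof of Theorem~\ref{thm:main}.

\section{Discussion of the gap}
\label{sec:discussion}
The proof gives no value for $\delta$.  On the BEC, however, strict inequality
implies an explicit bound.  Define the threshold with vanishing pilots as
\begin{align*}
  \epsilon^*=\sup\{\epsilon:h(\BEC(\epsilon),\theta)=0
    \text{ for all }\theta>0\}.
\end{align*}
It is at least the usual threshold.
\begin{corollary}
  There is an absolute constant $c$ such that every protograph with $E$ edges
  and rate $R\in(0,1)$ satisfies
  \begin{align*}
    1-R-\epsilon^*\ge2^{-2^{cE}}.
  \end{align*}
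\end{corollary}
\begin{IEEEproof}
  Decoding fails at $\epsilon$ exactly when, for some $\theta>0$, there is an
  erasure fixed point with positive residual at a transmitted node.  With
  auxiliary variables for partial products, this is an existential formula in
  $O(E)$ real variables.  Its polynomials have bounded degree and bounded
  integer coefficients.  Quantifier elimination~\cite[Thm.~14.16]{BPR2006}
  describes the same set by signs of integer polynomials in $\epsilon$ whose
  degrees and coefficient bit lengths are $2^{O(E)}$.  The boundary point
  $\epsilon^*$ is a root of one that is not identically zero.

  The rational number $1-R$ has denominator at most $E$.  After a shift,
  $1-R-\epsilon^*$ is thus a root of a nonzero integer polynomial with
  coefficient bit lengths $2^{O(E)}$.  It is positive by
  Theorem~\ref{thm:main}, and Cauchy's lower bound for nonzero roots gives the
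  claim.
\end{IEEEproof}

Approaching capacity with protographs therefore requires base graphs of
unbounded size, however they are punctured.  We do not know whether the doubly
exponential form of the bound can be improved.

Theorem~\ref{thm:finite} also bears on the finite-length program
of~\cite{Hinton2009}.  For each erasure probability, the solutions of
\eqref{eqn:stall} allow only finitely many sizes for the set of undecoded
transmitted bits.  No genericity assumption on the protograph is needed for
this.

Theorem~\ref{thm:main} concerns density evolution, in which the block length
grows before the number of iterations.  We make no claim about the other order
of limits.  We also make none about nonbinary codes, generalized constraint
nodes, or MET ensembles in which several node types on the same side share an
edge type.  In the last case the messages are averages of products.  An average
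can cancel a pole, so the proof of Theorem~\ref{thm:finite} does not apply.

\appendices
\section{Rate of a protograph ensemble}
\label{app:rate}
We show that the columns of the parity-check matrix with types in $\set S$ have
rank $Zr(\set S)-O(\log Z)$ with high probability.  Write $r=r(\set S)$.  By
K\H{o}nig's theorem, $r$ nodes cover all edges at $\set S$.  So the rank is at
most $Zr$.

For the lower bound, take the square submatrix on the nodes of a largest
matching.  Fix a binary vector whose block of type $v$ has weight $w_v$, and
condition on the permutations outside the matching.  For the vector to lie in
the kernel, the permutation of each matching edge must send its block to a
prescribed vector.  This has probability at most $\prod_v\binom{Z}{w_v}^{-1}$.
The expected size of the kernel is therefore at most $(Z+1)^r$, and Markov's
inequality gives the claim.

The dimension of the transmitted code is the nullity of the whole matrix minus
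the nullity of its punctured columns.  Taking $\set S=\set V$ and
$\set S=\set P$ proves Lemma~\ref{lem:rate}.

\section{Fixed points near the end of decoding}
\label{app:bms}
We prove Lemma~\ref{lem:isolated}.  Suppose that such a sequence exists, and
let $\vb$ be its limit.  Then $\vb$ is a fixed point with $g(\vb)=0$.

Pass to a subsequence along which the set of live edges is constant.  Let $G$
be a component of the live subgraph that contains a channel node or a check of
degree at least three.  By the closure property, $\va^n$ and $\vb$ restrict to
fixed points on $G$.  From now on all nodes, degrees and inputs refer to $G$.
Every message of $\va^n$ is nontrivial, so no message of $\vb$ is useless.  A
\term{walk} is a sequence of directed edges, each an input of the next.  The
other inputs at each step are its \term{side inputs}.

\subsection{Structure of the limit}
\emph{Every closed walk passes through a variable node of degree at least
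three.}  Suppose that one does not.  Since $G$ is not a cycle, the walk passes
through a check of degree at least three.  In $\va^n$, going once around it
then multiplies $M_1$ by a factor less than $1$.  This makes its messages
useless, a contradiction.

It follows that $\vb$ has no closed walk of imperfect messages whose side
inputs at checks are all perfect.  Going around such a walk would multiply a
positive $B$ by a factor less than $1$.

If $\vb$ had a live edge in $G$, the closure property and $g(\vb)=0$ would give
a cycle of live edges of exactly this kind.  So every edge of $G$ is perfect in
at least one direction.  Consequently at most one imperfect message enters each
check, and there is no closed walk of imperfect messages at all.  By induction
from the channel nodes, every imperfect message of $\vb$ has the form
$\cW^{\vn k}$ with $k\ge1$.

\subsection{Linearization}
Let $\set Q$ be the nonempty set of directed edges on which $\vb$ is perfect.
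Write $B_e=B(\ca_e^n)$ and $\sigma=\max_{e\in\set Q}B_e$.  Then $\sigma>0$ and
$\sigma\to0$.  Implied constants below do not depend on $n$.

For $e$ leaving a check, sample $\beta$ independently on its inputs.  Sort the
values as $\beta_1\ge\beta_2\ge\cdots$, with $\beta_2=0$ if there is only one.
The output value $\beta_{\rm out}=(1-\prod_i(1-\beta_i^2))^{1/2}$ satisfies
\begin{align}
  \label{eqn:beta}
  \beta_1\le\beta_{\rm out}\le\sum_i\beta_i-\tfrac12\beta_2,
\end{align}
because $(\beta_1^2+\beta_2^2)^{1/2}\le\beta_1+\beta_2/2$.  Put
$\Lambda_e=\Ex\beta_2$, and put $\Lambda_e=0$ on edges leaving other nodes.  In
particular, $B$ is subadditive at checks.  The induction above then gives
$B_e=B(\cb_e)+O(\sigma)$ for $e\notin\set Q$.

Define a nonnegative matrix $J$ on $\set Q$ as follows.  If $e$ leaves a check,
let $J_{ee'}=1$ for each input $e'$.  If $e$ leaves a variable node and $e'$ is
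its only input in $\set Q$, its other inputs have product $\cW^{\vn k}$ in
$\vb$, and we let $J_{ee'}=B(\cW)^k$.  Here $k\ge1$ when the node has degree at
least three.  All other entries are zero.  For $e,e'\in\set Q$,
\begin{gather}
  B_e\le\sum_{e''}J_{ee''}B_{e''}-\tfrac12\Lambda_e+O(\sigma^2),
  \label{eqn:upper}\\
  B_e\ge J_{ee'}B_{e'}.\label{eqn:lower}
\end{gather}

We need the irreducible classes of $J$.  Let $G_0$ consist of the edges that
are perfect in both directions.  If $e$ is in $G_0$ and $J_{ee'}>0$, then $e'$
is in $G_0$.  A closed $J$-walk therefore lies entirely inside or entirely
outside $G_0$.  In the second case its reverse is a closed walk of imperfect
messages, which is impossible.

In $G_0$, split each variable node with three or more entering perfect messages
into nodes of degree one.  The remaining variable nodes have degree two.  The
positive entries of $J$ on $G_0$ are now exactly the nonbacktracking steps.
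Each component of $G_0$ is a tree, or consists of a core of minimum degree two
with pendant trees.

If the core is a cycle, its classes have spectral radius less than $1$, because
every closed walk contains a factor $B(\cW)^k$ with $k\ge1$.  Otherwise the
directed edges of the core form a single class $K$.  Here we use the fact that
the nonbacktracking matrix of a connected graph of minimum degree at least two,
other than a cycle, is irreducible~\cite{Kotani2000}.  Such a class has two
properties.
\begin{enumerate}
\item[(i)] Some $e\in K$ leaves a check and has two inputs in $K$, since the
  core has a node of degree at least three.
\item[(ii)] If $e\in K$, $e'\notin K$ and $J_{ee'}>0$, then
  $B_{e'}=O(\sigma^2)$.  Indeed, $e'$ points inward along a pendant tree, and
  \eqref{eqn:upper} applies inductively from its leaves.
\end{enumerate}

We also use the \term{tilted law} $e^{-L/2}\ca(\mathrm dL)/B(\ca)$ of an
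imperfect channel $\ca$, with expectation $\tilde\Ex$.  It is an even
probability law on $\mathbb R$ with finite variance, and $\vn$ convolves tilted
laws.  For functions of $|L|$, tilting is the same as weighting by
$\beta/B(\ca)$.  In particular, $\Err(\ca)=B(\ca)\tilde\Ex e^{-|L|/2}$.

\subsection{No class has spectral radius above one}
This step follows the proof of the stability condition in~\cite{RSU2001}.  By
Jensen's inequality under the tilted law,
\begin{align}
  \label{eqn:ld}
  \Err(\cW^{\vn k})\ge B(\cW)^ke^{-O(\sqrt k)}.
\end{align}
Suppose that a class $K$ has radius $\varrho>1$.  Let
$p=\min_{e\in K}\Err(\ca_e^n)$, so that $p>0$ and $p\to0$.  Let $\vy$ be $\vb$
with the messages on $K$ replaced by $\BEC(p)$.  Then $\va^n\succeq\vy$, and so
$\va^n\succeq F^\ell(\vy)$ for every $\ell$.

Consider the computation tree of depth $\ell$ of the edge attaining $p$.  It
has at most $A^\ell$ leaves, for a constant $A$.  Take a walk of length $\ell$
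in $K$ ending at the root.  With probability at least $p(1-p)^{A^\ell}$, its
initial leaf is the only erased leaf with type in $K$.  The root then receives
some $\cW^{\vn k}$ with $k=O(\ell)$, where $B(\cW)^k$ is the $J$-weight of the
walk.

These events are disjoint.  By the Perron--Frobenius theorem, the weights add
up to at least $c_0\varrho^\ell$ for some $c_0>0$.  Hence \eqref{eqn:ld} gives
\begin{align*}
  p\ge p(1-p)^{A^\ell}c_0\varrho^\ell e^{-O(\sqrt\ell)}.
\end{align*}
This is false when first $\ell$ and then $n$ is taken large.

\subsection{The critical case}
All classes thus have radius at most $1$.  If $B_e=o(\sigma)$ on every class of
radius $1$, then \eqref{eqn:upper} gives $B_e=o(\sigma)$ on all of $\set Q$,
because the rest of $J$ has radius less than $1$.  That contradicts the
definition of $\sigma$.  So, along a subsequence and by \eqref{eqn:lower},
there are a class $K$ of radius $1$ and a constant $c_1>0$ with
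\begin{align}
  \label{eqn:large}
  B_e\ge c_1\sigma\qquad(e\in K).
\end{align}
Multiply \eqref{eqn:upper} by the positive left Perron vector of $K$, sum over
$K$, and use (ii).  The linear terms cancel, leaving
\begin{align}
  \label{eqn:loss}
  \Lambda_e=O(\sigma^2)\qquad(e\in K).
\end{align}

We now contradict \eqref{eqn:loss}.  For real $\omega$, let
\begin{align*}
  B^\omega(\ca)=B(\ca)\,\tilde\Ex\cos(\omega L)=\Ex\phi(\beta),
\end{align*}
where $\phi(\beta)=\beta\cos(2\omega\operatorname{arsech}\beta)$ and
$\phi(0)=0$.  This functional is continuous and is multiplicative under $\vn$.
The function $\phi$ has bounded derivative on $(0,1)$.  Hence \eqref{eqn:beta}
gives
\begin{align*}
  \Bigl|\phi(\beta_{\rm out})-\sum_i\phi(\beta_i)\Bigr|=O(\beta_2).
\end{align*}
Let $J^\omega$ be $J$ with $B(\cW)$ replaced by $B^\omega(\cW)$.  By
\eqref{eqn:loss} and (ii), for each fixed $\omega$,
\begin{align*}
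  B^\omega(\ca_e^n)=\sum_{e'\in K}J^\omega_{ee'}B^\omega(\ca_{e'}^n)+o(\sigma)
  \qquad(e\in K).
\end{align*}

Since $\cW$ is not an erasure channel, its tilted law is not a point mass.  So
$|B^\omega(\cW)|<B(\cW)$ for all but countably many $\omega$.  For these
$\omega$ we have $|J^\omega|\le J$ entrywise on $K$, with strict inequality
somewhere on every closed walk.  The radius of $J^\omega$ on $K$ is therefore
less than $1$, and $B^\omega(\ca_e^n)=o(\sigma)$ for $e\in K$.

By \eqref{eqn:large}, the characteristic function of the tilted law of
$\ca_e^n$ tends to zero for almost every $\omega$.  The function $e^{-|L|/2}$
is the Fourier transform of a Cauchy density.  Dominated convergence thus gives
$\tilde\Ex\beta\le2\tilde\Ex e^{-|L|/2}\to0$ for every edge of $K$.

Finally, take $e$ as in (i).  Let $\beta'$ and $\beta''$ be the independent
samples on two of its inputs $e',e''\in K$.  By Jensen's inequality,
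\begin{align*}
  \Lambda_e\ge\Ex\min(\beta',\beta'')
    &=B_{e'}B_{e''}\,\tilde\Ex\frac1{\max(\beta',\beta'')}\\
    &\ge\frac{c_1^2\sigma^2}{\tilde\Ex\beta'+\tilde\Ex\beta''}.
\end{align*}
So $\Lambda_e/\sigma^2\to\infty$, contrary to \eqref{eqn:loss}.  This proves
Lemma~\ref{lem:isolated}.

\end{document}
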